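# Profiles of Interpreted Learning

Claude

*Autonomous unpublished manuscript*

### An exact account of how information sources can interact in identification in the limit

Case, Heinz and Kobele showed by example that two information sources can suffice for learning when neither suffices alone, and that two sufficient sources can fail when combined. We determine, for every finite family of sources, exactly which patterns of success and failure occur. In particular, we obtain necessary and sufficient conditions for both effects, for any number of sources. For a broad kind of compositional sources, including all string homomorphisms, only two trivial constraints remain, and the learning problems posed by different sources can be prescribed independently. Finally, every pattern on the combinations of $k$ sources occurs for one fixed class, that of all context-free grammars.

**Keywords** Inductive inference, Interpreted learning, Compositionality

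## Introduction

A language learner has several kinds of evidence about a sentence, such as its words, its prosody and something of its meaning. Case, Heinz and Kobele (2014), henceforth CHK, treat each kind as a function on hidden derivations, and study the combination of such functions in the paradigm of Gold (1967). Their main result (their Theorem 6) is an instance of *synergy*: a class that is identifiable from two sources together but from neither alone. Their Theorem 5 is an instance of the opposite effect, which we call *interference*. Each rests on one pair of sources and one specially built class. They leave open which sources behave in these ways, and what can happen with more than two. CHK also observe that their example of interference is more arbitrary than one expects of natural language, where sound and meaning are computed compositionally.

Related work has mostly sought particular information that makes a given class learnable. Mäkinen (1992) uses the names of the rules in a derivation, and Peng et al. (2026) use the computation of an accepting machine. Charikar et al. (2026a,b) construct much smaller annotations, down to one bit per string for any countable class of infinite languages. These results compare a source with one chosen refinement of it. Jain et al. (2011) characterize the automatic classes that remain learnable under all transformations of a certain kind. Apsītis et al. (2001) ask which requirements on identifiability are jointly satisfiable, as we do, but for unions of classes.

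Here we replace the two examples by a classification. Theorem 2 takes an arbitrary finite family of sources and says exactly which subfamilies can be the ones from which some class is identifiable. It follows that $k$ sources admit synergy just in case each takes infinitely many values and none is a function of the others. Theorem 6 treats compositional sources, even infinitely many at once, and shows that they obey no non-trivial law. For finitely many string homomorphisms the witnesses are regular languages with polynomial-time learners. In these results the sources are given and the class is constructed. Theorem 9 reverses the roles, and realizes every pattern with the class of all context-free grammars.

## 1 Mathematical Preliminaries

We put $\mathbb N=\{0,1,\dots\}$ and $[n]=\{0,\dots,n-1\}$. Functions are applied to sets elementwise. For functions $f,g$ with the same domain, $f\preceq g$ means that $g$ *determines* $f$: if $g(s)=g(t)$ then $f(s)=f(t)$. The two are *equivalent* if each determines the other, and $f\prec g$ means that $f\preceq g$ and they are not equivalent.

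A *text* for a countable set $L$ lists all and only its elements, with repetitions and pauses allowed. A *learner* maps finite initial segments of texts to grammars. It *identifies* a class of languages if, on every text for a member $L$, its output is eventually a fixed grammar for $L$. As in CHK, learners are arbitrary functions unless we say otherwise.

A *tell-tale* for $L$ in a class $\mathscr L$ is a finite $D\subseteq L$ such that no $L'\in\mathscr L$ satisfies $D\subseteq L'\subsetneq L$. We use throughout the non-effective form of the theorem of Angluin (1980), which CHK use in the formulation of Kapur (1992): *a countable class is identifiable iff each of its members has a tell-tale in it.*

## 2 Learnability Profiles

### 2.1 Definitions

Fix a countably infinite set $\mathscr T$ of *tectostructures*, or derivations. A *scheme*, or source, is a function with domain $\mathscr T$. Each grammar $G$ has a tecto-language $\mathscr A(G)\subseteq\mathscr T$. A *class* $\mathscr G$ is a countable set of grammars. In this section no grammar formalism is imposed, so we specify a class by listing its tecto-languages.

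The *view* of $\mathscr G$ through $f$ is $\mathscr G_f=\{f(\mathscr A(G)):G\in\mathscr G\}$. The class is *$f$-identifiable* if this view is identifiable; by their Theorem 1, this agrees with the definition of CHK. The *profile* of $\mathscr G$ on a family $\mathscr F$ of schemes is
$$\{f\in\mathscr F:\mathscr G\text{ is }f\text{-identifiable}\}.$$

Given $f_1,\dots,f_k$ and a non-empty $S\subseteq\{1,\dots,k\}$, the combined scheme is $f_S(t)=\langle f_i(t)\rangle_{i\in S}$. The sources *admit synergy* if some class is $f_S$-identifiable for the full set $S$ and for no other. They *admit interference* if some class is $f_S$-identifiable for every $S$ except the full set.

Let $R$ be a set of schemes, $g$ a scheme, and $B\subseteq\mathscr T$. An element $x\in B$ is *$(R,g)$-masked in $B$* if for each $f\in R$ there is a $y\in B$ with
$$f(y)=f(x)\quad\text{and}\quad g(y)\ne g(x).$$
We say that $g$ is *free of* a set $P$ of schemes if there are $A,B\subseteq\mathscr T$ such that

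1. $g(A)=g(B)$, and
2. for $R=\{f\in P:f(A)=f(B)\}$, the $(R,g)$-masked elements of $B$ have infinitely many $g$-values.

This condition mentions only the schemes, and not classes, texts or learners.

### 2.2 Intuition

To defeat a learner that sees through $g$, take $A$ as the target and approximate it by sets obtained from $B$ by deleting a single $g$-value. A scheme $f$ may escape the resulting difficulty in two ways. It may distinguish $A$ from $B$, so that the approximations do not appear to approach the target. Or it may fail to notice the deletions, because the deleted elements are masked. Devices of these two kinds underlie CHK's examples of synergy and of interference, respectively. We show that there is no third way, and that the constructions for different $g$ can always be combined.

### 2.3 The Landscape of Profiles

We first put the witnesses of freeness into a normal form.

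**Lemma 1.** *Let $g$ be free of a finite set $P$. There are sets $C,A_0,A_1,\ldots\subseteq\mathscr T$ and elements $x_0,x_1,\ldots\in\mathscr T$ such that, with $B_n=C\cup\{x_m:m\ge n\}$, the following hold.*

1. *The values $g(x_m)$ are distinct and outside $g(C)$, and $g(A_n)=g(B_n)$ for all $n$.*
2. *Each $f\in P$ is of one of two kinds:*
   - *flat: $f(B_n\setminus\{x_m\})=f(B_n)$ whenever $m\ge n$;*
   - *sharp: the values $f(x_m)$ are distinct and outside $f(C)$, and $f(A_n)\ne f(B_n)$ for all $n$.*

*Proof.* Let $A,B,R$ witness freeness. For each $f\in P\setminus R$, choose either $t_f\in A$ with $f(t_f)\notin f(B)$, or $t_f\in B$ with $f(t_f)\notin f(A)$. Since $g(A)=g(B)$, there is a finite $K\subseteq B$ that contains the $t_f$ of the second sort and has $g(t_f)\in g(K)$ for those of the first.

Choose masked elements $x_m\in B$ with distinct $g$-values outside $g(K)$. For each $m$ there is $Y_m\subseteq B$ with $|Y_m|\le|R|$, with $g(x_m)\notin g(Y_m)$, and with $f(x_m)\in f(Y_m)$ for all $f\in R$.

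Color each pair $m<m'$ by the truth values of the statements $g(x_m)\in g(Y_{m'})$ and $g(x_{m'})\in g(Y_m)$. By Ramsey's theorem, pass to an infinite subsequence on which the color is constant. Both statements are false there. Otherwise, among any $|R|+2$ indices, the last or the first index $m$ would have $|g(Y_m)|>|R|$. Let $C$ be the union of $K$ and the surviving $Y_m$. No surviving $g(x_m)$ lies in $g(C)$.

Keeping $C$ fixed, thin the sequence again and renumber it, so that for each $f\in P$ the values $f(x_m)$ are all in $f(C)$, or all equal, or distinct and outside $f(C)$. In the first two cases $f$ is flat. Every $f\in R$ falls under the first case.

Put $A_n=\{t\in A:g(t)\in g(B_n)\}$. As $B_n\subseteq B$, we have $g(A_n)=g(B_n)$. Each $t_f$ of the first sort lies in $A_n\subseteq A$, and each of the second sort lies in $B_n\subseteq B$. Hence $f(A_n)\neq f(B_n)$ for all $f\in P\setminus R$, and in the third case $f$ is sharp. □

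We can now prove the main result.

**Theorem 2.** *Let $\mathscr F$ be a finite family of schemes. A set $P\subseteq\mathscr F$ is the profile of some class iff every $g\in\mathscr F\setminus P$ is free of $P$.*

*Proof.* For the left to right direction, let $\mathscr G$ have profile $P$ and let $g\in\mathscr F\setminus P$. Choose a tecto-language $A$ of $\mathscr G$ such that $g(A)$ has no tell-tale. Then $g(A)$ is infinite, say $g(A)=\{u_0,u_1,\dots\}$, and $\mathscr G$ has tecto-languages $A_m$ with
$$\{u_0,\dots,u_m\}\subseteq g(A_m)\subsetneq g(A).$$
For $f\in P$, let $D_f$ be a tell-tale for $f(A)$. For each $m$, at least one of the following alternatives holds:

- (a) $f(A_m)=f(A)$;
- (b) $f(A_m)\not\subseteq f(A)$;
- (c$_d$) $d\notin f(A_m)$, with one alternative for each $d\in D_f$.

There are finitely many schemes and alternatives. So there is an infinite $I\subseteq\mathbb N$ such that, for each $f\in P$, a single alternative holds for all $m\in I$. Put $B=\bigcup_{m\in I}A_m$. Then $g(B)=g(A)$. Alternatives (b) and (c$_d$) both give $f(B)\ne f(A)$, so (a) holds for every member of $R=\{f\in P:f(A)=f(B)\}$.

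For $m\in I$, pick $x_m\in B$ with $g(x_m)\notin g(A_m)$. If $f\in R$, then $f(x_m)\in f(B)=f(A_m)$. Thus some $y\in A_m\subseteq B$ has $f(y)=f(x_m)$, and necessarily $g(y)\ne g(x_m)$. So $x_m$ is masked. Since $g(x_m)\notin\{u_0,\dots,u_m\}$, these elements have infinitely many $g$-values.

For the other direction, if $P=\mathscr F$ take a class with one member. Otherwise apply Lemma 1 to each $g\in\mathscr F\setminus P$, and mark the resulting objects with a superscript $g$. For numbers $n_g$ still to be chosen, let $\mathscr G$ consist of the tecto-languages
$$A^g_{n_g}\qquad\text{and}\qquad B^g_{n_g}\setminus\{x^g_m\}\quad(m\ge n_g),$$
which we say are *contributed by* $g$. Their $g$-images are $g(A^g_{n_g})$ and infinitely many distinct one-element deletions of it. So $g(A^g_{n_g})$ has no tell-tale, and $\mathscr G$ is not $g$-identifiable.

We claim that the $n_g$ can be chosen so that
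$$f(B^g_{n_g})\notin\mathscr G_f\quad\text{whenever $f\in P$ is sharp for $g$.}\tag{1}$$
By sharpness, this set is not the image of a language contributed by $g$. Fix $h\ne g$ in $\mathscr F\setminus P$, and fix $n_h$. The $f$-images contributed by $h$ are $f(A^h_{n_h})$ and an antichain under inclusion (a single set, if $f$ is flat for $h$). The sets $f(B^g_n)$ decrease strictly with $n$, so at most two of them are among these images. Now choose the $n_g$ independently and uniformly from $[N]$. Each triple $f,g,h$ violates (1) with probability at most $2/N$, so some choice works when $N>2|\mathscr F|^3$.

Fix such a choice, and let $f\in P$ and $L\in\mathscr G_f$. Let $\mathscr E$ be the finite collection of all sets $f(A^g_{n_g})$ and $f(B^g_{n_g})$. Form $D$ by taking one element of $L\setminus E$ for each $E\in\mathscr E$ with $L\not\subseteq E$.

Suppose that $D\subseteq L'\subsetneq L$ with $L'\in\mathscr G_f$. By the choice of $D$, we have $L'\notin\mathscr E$. Hence $L'$ is a one-element deletion of some $E=f(B^g_{n_g})$ with $f$ sharp for $g$. From $D\subseteq E$ we get $L\subseteq E$, and therefore $L=E$, contradicting (1). So $D$ is a tell-tale, and $\mathscr G$ is $f$-identifiable. □

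The theorem gives the exact scope of the two effects found by CHK.

**Corollary 3.** *Let $f_1,\dots,f_k$ be schemes, $k\ge2$, and put $F=\langle f_1,\dots,f_k\rangle$.*

1. *They admit synergy iff each $f_i$ has infinite range and no $f_i$ is determined by the tuple of the others.*
2. *They admit interference iff there are infinitely many $v\in F(\mathscr T)$ such that, for each $i$, some tuple in $F(\mathscr T)$ differs from $v$ in coordinate $i$ and nowhere else.*

*Proof.* For the first part, it suffices to show that a scheme $g\preceq F$ is free of $\{F\}$ iff it has infinite range and $F\not\preceq g$. Freeness requires infinite range. If $F\preceq g$, then $g(A)=g(B)$ implies $F(A)=F(B)$, and no element is $(\{F\},g)$-masked. Conversely, suppose that $g$ has infinite range, $g(a)=g(b)$ and $F(a)\ne F(b)$. Take $A=\mathscr T$ and $B=\{t:F(t)\ne F(a)\}$. Then $g(A)=g(B)$ and $R=\emptyset$, so every element of $B$ is masked.

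For the second part, let $P$ consist of the $f_S$ with $S$ proper. Since $F$ determines each of them, $F(A)=F(B)$ forces $R=P$. Masking is preserved when $B$ grows, so we may take $A=B=\mathscr T$. It is enough to check masking for the sets $S$ of size $k-1$, which gives the stated condition. □

Theorems 5 and 6 of CHK follow on taking the two projections of $\Sigma^*\times\Sigma^*$. More generally, their observation that predictable information does not help (their Corollary 4) turns out to be the only obstacle to synergy among sources with infinite range.

Theorem 2 also uncovers less expected laws. Let $\mathscr T=\mathbb N\cup\{a_i,b_i:i\in\mathbb Z/3\}$, and let $g,f_0,f_1,f_2$ be the identity on $\mathbb N$. Let $g$ merge each pair $a_i,b_i$ and nothing else. Let $f_i$ send $a_i,a_{i+1},b_{i+1}$ to one new value and $b_i,a_{i+2},b_{i+2}$ to another. If $g(A)=g(B)$, then $A$ and $B$ contain the same numbers and meet the same pairs. If they meet all three pairs, then $f_0(A)=f_0(B)$. If they miss pair $i$, then $f_i(A)=f_i(B)$. Either way $R\neq\emptyset$ and no number is masked, so $g$ is not free of $\{f_0,f_1,f_2\}$. Thus every class that is identifiable from each $f_i$ is identifiable from $g$, although $g$ is incomparable with each $f_i$.

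To see when the criterion can be applied mechanically, we recall two facts. The first-order theory of a structure presented by synchronous finite automata is decidable, uniformly in the automata (Khoussainov and Nerode 1995). It is undecidable, given homomorphisms $p,q:\Sigma^*\to\{0,1\}^*$, whether $\langle p,q\rangle$ is injective (Cassaigne and Nicolas 2012, §7).

**Corollary 4.**

1. *If $\mathscr T$ is a regular set of strings, $\mathscr F$ is finite, and each relation $f(s)=f(t)$ is given by a synchronous two-tape automaton, then the set of profiles on $\mathscr F$ is computable from the automata.*
2. *It is undecidable whether three given string homomorphisms admit synergy.*

*Proof.* For the first part, consider a partition $P=R\cup P_A\cup P_B$ and elements $t_f$ for $f\in P_A\cup P_B$. Put
$$A'=\{t:f(t)\ne f(t_f)\text{ for all }f\in P_B\},\qquad B'=\{t:f(t)\ne f(t_f)\text{ for all }f\in P_A\}.$$
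Let $A''$ and $B''$ be the parts of these sets with $g$-values in $g(A')\cap g(B')$. Then $g$ is free of $P$ iff, for some such choice,

- $t_f\in A''$ for $f\in P_A$, and $t_f\in B''$ for $f\in P_B$; and
- the $(R,g)$-masked elements of $B''$ have infinitely many $g$-values.

Indeed, these conditions make $A'',B''$ witnesses of freeness. Conversely, given witnesses $A,B$, choosing the $t_f$ as in Lemma 1 yields $A\subseteq A''$ and $B\subseteq B''$, and the conditions follow. The second condition says that for every string $u$ there is a masked $x$ such that every $t$ with $g(t)=g(x)$ is longer than $u$. So freeness is first-order in the given relations and length comparison, and Theorem 2 applies.

For the second part, add new letters $c,d$ to $\Sigma$. Let $f_1$ extend $p$ by keeping $c$ and erasing $d$, and let $f_2$ extend $q$ by keeping $d$ and erasing $c$. Let $f_3$ erase both and keep $\Sigma$. All three have infinite range, and neither $f_1$ nor $f_2$ is determined by the other two. Finally, $f_3\preceq\langle f_1,f_2\rangle$ iff $\langle p,q\rangle$ is injective. Apply Corollary 3. □

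### 2.4 Compositional Sources

A *coordination* for a family of schemes is a binary operation $*$ on $\mathscr T$ such that, for every $f$ in the family and all $s,s',t$,
$$f(s)=f(s')\iff f(s*t)=f(s'*t)\iff f(t*s)=f(t*s').$$
One may read $s*t$ as "$s$ and $t$": replacing a conjunct changes what is observed of the whole just when it changes what is observed of that conjunct. This holds for strings, bracketings and logical forms built by placing the two parts in a fixed frame. Concatenation is a coordination for all string homomorphisms on $\Sigma^*$. A coordination for some schemes is also one for their tuples.

The next lemma uses a count in the style of Schwartz (1980). Its role is like that of the covering lemma of Neumann (1954) for groups.

**Lemma 5.** *Let $g_i$ $(i\in I)$ be a non-empty finite family of schemes with infinite ranges and a coordination, and let $W\subseteq\mathscr T$ be finite. There is a set $Z$, consisting of an element $x$ and an element $y_{ij}$ for each pair with $g_i\not\preceq g_j$, such that*
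$$g_j(y_{ij})=g_j(x),\qquad g_i(y_{ij})\ne g_i(x),$$
*and $g_i(Z)\cap g_i(W)=\emptyset$ for every $i\in I$.*

*Proof.* Bracket all products to the left. Replacing one factor of a product changes its $g_i$-value iff it changes the $g_i$-value of that factor.

For each relevant pair, choose $a_{ij},b_{ij}$ that are merged by $g_j$ and separated by $g_i$. Let $x$ be the product of all the $a_{ij}$, or any element if there are no such pairs. Obtain $y_{ij}$ from $x$ by replacing $a_{ij}$ with $b_{ij}$. The resulting set $Z'$ satisfies the displayed conditions, and so does $Z'*t$ for any $t$.

For fixed $i\in I$, $z\in Z'$ and $w\in W$, all $t$ with $g_i(z*t)=g_i(w)$ have the same $g_i$-value. Take $N>|I||Z'||W|$, and for each $i$ take an $N$-element set $T_i$ on which $g_i$ is injective. Let $t$ be a product of independent, uniformly random elements, one from each $T_i$. Once the other factors are fixed, the $N$ choices from $T_i$ give distinct values of $g_i(t)$. So each equation $g_i(z*t)=g_i(w)$ has probability at most $1/N$, and some $t$ satisfies none of them. Put $Z=Z'*t$. □

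A *padded copy* of a class $\mathscr L$ of subsets of $\mathbb N$ is a class $\{C\cup e(L):L\in\mathscr L\}$, where $C\ne\emptyset$ and $e$ is an injection on $\mathbb N$ with range disjoint from $C$. It is identifiable iff $\mathscr L$ is, since tell-tales translate in both directions. An element is *private* to a language in a class if it belongs to that language and to no other in the class.

**Theorem 6.** *Let $J$ be $[k]$ or $\mathbb N$, and let $g_j$ $(j\in J)$ be pairwise inequivalent schemes with infinite ranges and a coordination. For each $j$, let $\mathscr L_j$ be any non-empty countable class of subsets of $\mathbb N$. There is a class $\mathscr G$ such that each view $\mathscr G_{g_i}$ has the form $\mathscr C_i\cup\mathscr D_i$, where*

1. *$\mathscr C_i$ is a padded copy of $\mathscr L_i$;*
2. *the members of $\mathscr D_i$ are non-empty and disjoint from the members of $\mathscr C_i$;*
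3. *all but finitely many members of $\mathscr D_i$, and all of them if $J$ is finite, have a private element in $\mathscr G_{g_i}$.*

*In particular, $\mathscr G$ is $g_i$-identifiable iff $\mathscr L_i$ is identifiable.*

*Proof.* Put $J_n=J$ if $J$ is finite, and $J_n=[n+1]$ otherwise. Apply Lemma 5 repeatedly, with $I=J_n$ and $W=\bigcup_{n'<n}Z_{n'}$, to obtain *blocks* $Z_n$ with elements $x^n$ and $y^n_{ij}$. Call $n$ *$i$-good* if $i\in J_n$. All but finitely many $n$ are $i$-good, and all are if $J$ is finite. If $n$ is $i$-good, then $g_i(Z_n)$ is disjoint from the $g_i$-image of every other block, earlier or later.

For $j\in J$ and $r,m\in\mathbb N$, choose $j$-good numbers $d(j,r)$ and $c(j,m)$, all distinct. List $\mathscr L_j$ as $L_{j,0},L_{j,1},\dots$, allowing repetitions. Define
$$
\begin{aligned}
K_j&=\{y^{d(j,r)}_{ji}: r\in\mathbb N,\ i\in J_{d(j,r)},\ g_i\prec g_j\}\cup\{x^{c(j,m)}:m\in\mathbb N\},\\
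M_{j,m}&=\{y^{c(j,m)}_{ij}: i\in J_{c(j,m)},\ g_i\not\preceq g_j\},\\
A_{j,m}&=K_j\cup M_{j,m}\cup\{x^{d(j,r)}:r\in L_{j,m}\}.
\end{aligned}
$$
Let $\mathscr G$ consist of all the $A_{j,m}$. The elements of $M_{j,m}$ mark the language, much as the sentinel strings of Charikar et al. (2026b) do. They have the same $g_j$-value as $x^{c(j,m)}\in K_j$, so they are invisible to every scheme determined by $g_j$. Fix $i$. There are three cases for $j$.

Suppose $j=i$. Then $g_i(A_{i,m})=C\cup e(L_{i,m})$, where $C=g_i(K_i)$ and $e(r)=g_i(x^{d(i,r)})$. The blocks involved are $i$-good, and the elements of $K_i$ in block $d(i,r)$ differ from $x^{d(i,r)}$ under $g_i$. So $e$ is injective and its range avoids $C$. These languages form $\mathscr C_i$. The images of the $A_{j,m}$ with $j\ne i$ form $\mathscr D_i$. They come from other blocks, which gives 2.

Suppose $g_i\not\preceq g_j$. If $c(j,m)$ is $i$-good, then $g_i(y^{c(j,m)}_{ij})$ is private to $g_i(A_{j,m})$, because any other tecto-language meets that block in at most $x^{c(j,m)}$. This leaves finitely many exceptional pairs $(j,m)$.

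Suppose $g_i\prec g_j$. If $d(j,r)$ is $i$-good, then $g_i(x^{d(j,r)})=g_i(y^{d(j,r)}_{ji})\in g_i(K_j)$. So $g_i(A_{j,m})$ takes finitely many values as $m$ varies. For all but finitely many $j$, every $d(j,r)$ is $i$-good, and the only value is $g_i(K_j)$. This language then has the private element $g_i(x^{c(j,m)})$, for any $i$-good $c(j,m)$. Neither this case nor the previous one has exceptions when $J$ is finite, and 3 follows.

A language with a private element is not a proper subset of another language in the view. So each member of $\mathscr D_i$ has only finitely many proper subsets in the view, and hence has a tell-tale. By 2, no member of $\mathscr D_i$ is a subset of a member of $\mathscr C_i$. The view is therefore identifiable iff $\mathscr C_i$ is. □

When $J$ is finite, the first datum tells the learner whether the target is in $\mathscr C_i$. If it is not, the learner need only wait for a private element. All the difficulty of view $i$ thus lies in the freely chosen class $\mathscr L_i$.

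**Corollary 7.** *Let $\mathscr F$ be a countable family of schemes with a coordination. A set $P\subseteq\mathscr F$ is a profile iff it contains every member of $\mathscr F$ with finite range and is closed under equivalence within $\mathscr F$.*

*Proof.* A scheme with finite range has a finite view, and equivalent schemes have views that differ by an injective recoding (Theorem 2 of CHK). So the conditions are necessary. Conversely, apply Theorem 6 to representatives $g_j$ of the schemes with infinite range. Take $\mathscr L_j=\{\mathbb N\}$ if $g_j\in P$, and otherwise take Gold's non-identifiable class $\{\mathbb N\}\cup\{[m]:m\ge1\}$. □

This applies, for instance, to all homomorphisms $\Sigma^*\to\{0,1\}^*$ on a finite alphabet and all their tuples at once. For finitely many of them, the witnesses can be made very simple.

**Corollary 8.** *Let $\Sigma$ be finite, and let $g_0,\dots,g_{k-1}$ be pairwise inequivalent, non-constant tuples of string homomorphisms on $\Sigma^*$. Every set $P$ of them is the profile of a class of regular tecto-languages. For each $g_i\in P$, the class has a learner that waits, makes a single conjecture, and computes it in polynomial time from one datum.*

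*Proof.* Let $\ell_i(t)$ be the total length of $g_i(t)$. Take one set $Z$ from Lemma 5. Let $w$ be a power of the product of all letters, so high that $\ell_i(w)>\ell_i(z)$ for all $i$ and all $z\in Z$. Since $\lfloor\ell_i(zw^n)/\ell_i(w)\rfloor=n$, the sets $Z_n=Zw^n$ can serve as the blocks of Theorem 6.

Put $d(j,r)=2kr+2j$ and $c(j,m)=2km+2j+1$. Let $L_{j,m}=\mathbb N$ if $g_j\in P$ or $m=0$, and let $L_{j,m}=[m]$ otherwise. The profile is $P$, and $A_{j,m}$ has a finite automaton of size $O(m+1)$.

The learner for $g_i\in P$ reads $n$, and hence $j$, from the length of a datum. If $g_i\preceq g_j$, all the $A_{j,m}$ have the same image, and it conjectures $A_{j,0}$. Otherwise it waits for a datum $g_i(y_{ij}w^{c(j,m)})$, which has length at least $m$, and conjectures $A_{j,m}$. □

For example, let $f_i$ erase from a word over $\{a_1,\dots,a_k\}$ every letter except $a_i$. The schemes $f_S$ are pairwise inequivalent, so all $2^{2^k-1}$ patterns on them occur with regular languages.

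## 3 Learning from Images of Szilard Languages

So far the class has been built to suit the sources. We now fix it to be the class of all context-free grammars. Following CHK, we take countably infinite stocks of terminals and non-terminals. A grammar is a start symbol together with a finite subset of the set $\mathscr R$ of all rules. Its tectostructures are its complete derivation trees, with nodes labeled by rules. The *Szilard word* $\mathtt{sz}(t)\in\mathscr R^*$ lists the rules of $t$ in preorder, and our sources are homomorphic images of this word.

The positive half of the proof uses characteristic samples in the sense of Angluin (1982): finite subsets of a language whose presence in another member of the class forces the presence of the whole language.

**Theorem 9.** *Let $\mathscr U$ be any collection of non-empty subsets of $\{1,\dots,k\}$. There are computable homomorphisms $h_1,\dots,h_k:\mathscr R^*\to\{0,1,a,b\}^*$ such that, for $f_i=h_i\circ\mathtt{sz}$ and every non-empty $S$:*

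1. *if $S\in\mathscr U$, a computable learner $f_S$-identifies the class of all context-free grammars;*
2. *if $S\notin\mathscr U$, no learner $f_S$-identifies even the right-linear grammars.*

*Proof.* For each non-empty $U\subseteq\{1,\dots,k\}$ outside $\mathscr U$, reserve a set of terminals $X_U=\{c_{U,j}:j\in U\cup\{0\}\}$ and non-terminals $I_U$, $O_U$ and $N_{U,Y}$ for $Y\subseteq X_U$. All reserved symbols are distinct. The *special rules of type $U$* are the *$Y$-rules*
$$I_U\to N_{U,Y},\qquad N_{U,Y}\to c\,N_{U,Y}\quad(c\in Y),\qquad N_{U,Y}\to O_U,$$
and the *long rules*
$$I_U\to z\,O_U\qquad(z\in X_U^*,\ |z|>|U|).$$
All other rules are *ordinary*.

Number the rules effectively, and give the $n$th rule the *name* $a^nb$. If $r$ is special of type $U$ and $i\in U$, obtain $h_i(r)$ from the terminal string of $r$ by writing $1$ for $c_{U,i}$ and $0$ for every other letter. In all other cases $h_i(r)$ is the name of $r$. Write $h_S=\langle h_i\rangle_{i\in S}$.

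*Failure.* Let $S\notin\mathscr U$. Consider grammars with start symbol $I_S$, the ordinary rule $O_S\to\varepsilon$, and some special rules of type $S$. The sources in $S$ jointly distinguish all letters of $X_S$. So for these grammars the datum $f_S(t)$ is a one-to-one function of the yield of $t$.

The $X_S$-rules generate $X_S^*$. For $m\ge|S|$, take the $Y$-rules for all $Y\subsetneq X_S$ and the long rules with $|z|\le m$. Since every word of length at most $|S|$ omits a letter, they generate exactly the words that omit a letter or have length at most $m$. These languages are proper subsets of $X_S^*$ and increase to it. So $X_S^*$ has no tell-tale, which proves 2.

*The form of the data.* Now let $S\in\mathscr U$, and write $\mathscr O(G)=f_S(\mathscr A(G))$. A *chain* from $p$ to $q$ is a sequence of special rules that successively rewrite the non-terminal $p$ to a terminal string followed by $q$. The empty sequence is a chain from $p$ to $p$. All rules in a chain have the same type.

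Every special node has exactly one child, so
$$\mathtt{sz}(t)=\gamma_1r_1\cdots\gamma_nr_n,$$
where the $r_l$ are ordinary and $\gamma_l$ is the maximal chain directly above $r_l$. Every source writes the names of the ordinary rules. Cutting each component of $f_S(t)$ at these names recovers the rules $r_l$ and the tuples $h_S(\gamma_l)$. The arities of the $r_l$ then determine the tree that remains when the chains are contracted.

The *position* $\pi$ of a node in this tree is either "root," or the pair $(r',s)$ if it is the $s$th child of a node labeled $r'$. Let $p_G(\pi)$ be the start symbol of $G$ in the first case, and the $s$th non-terminal on the right side of $r'$ in the second. Put
$$W_G(\pi,r)=\{h_S(\gamma):\gamma\text{ is a chain of $G$ from $p_G(\pi)$ to the left side of }r\}.$$
Chains above different nodes can be chosen independently. Hence a datum lies in $\mathscr O(G)$ iff each of its nodes, with position $\pi$, rule $r$ and tuple $u$, satisfies
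$$r\text{ is a rule of }G\quad\text{and}\quad u\in W_G(\pi,r).\tag{2}$$

*Samples for chains.* We claim that each non-empty $W_G(\pi,r)$ has a non-empty finite subset $E$, computable from $G,\pi,r$, such that for every $G'$,
$$E\subseteq W_{G'}(\pi,r)\quad\text{implies}\quad W_G(\pi,r)\subseteq W_{G'}(\pi,r).\tag{3}$$
Let $q$ be the left side of $r$. If $q$ is not reserved, only the empty chain ends at $q$, and the claim is immediate. Otherwise $q$ was reserved for some $U$, and $U\ne S$.

If $S\not\subseteq U$, some source in $S$ names every rule of type $U$, so $h_S$ is injective on chains ending at $q$. Choose a non-empty finite set of chains of $G$ from $p_G(\pi)$ to $q$ that uses every rule occurring on any such chain, and let $E$ be its image. The premise of (3) forces $G'$ to contain all these rules and forces $p_{G'}(\pi)=p_G(\pi)$. The conclusion follows.

If $S\subsetneq U$, read $h_S(\gamma)$ as a word whose letters are vectors of bits. Only the zero vector and the unit vectors occur, so this alphabet has $|S|+1\le|U|$ letters. By the form of the special rules, every $W_{G'}(\pi,r)$ is a union of finitely many sets $V^*$, with $V$ a possibly empty set of letters, and finitely many words of length greater than $|U|$. Write $W_G(\pi,r)$ in this form. Let $E$ contain those finitely many words and, for each $V$, a word listing the letters of $V$ once each. Such a listing has length at most $|U|$. If it lies in $W_{G'}(\pi,r)$, it must therefore lie in one of that set's constituents $V'^*$, and then $V^*\subseteq V'^*$. This proves (3).

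*The learner.* Finitely many pairs $(\pi,r)$ occur in the data of $G$. They can be computed, with a derivation exhibiting each, by the usual tests for reachable and productive non-terminals. For each such pair and each $u$ in its set $E$, replace the relevant chain in that derivation to obtain a datum of $G$ with a node $(\pi,r,u)$. Let $D(G)$ be the finite set of these data. By (2) and (3),
$$D(G)\subseteq\mathscr O(G')\quad\text{implies}\quad\mathscr O(G)\subseteq\mathscr O(G').$$
Membership in $\mathscr O(G)$ is decidable, by (2) and the above descriptions of the sets $W_G(\pi,r)$.

Enumerate all grammars. After $n$ steps, having seen the set $X$ of data, the learner outputs the first $G$ among the first $n$ grammars with $D(G)\subseteq X\subseteq\mathscr O(G)$, or a default if there is none. The first grammar for the target $L$ eventually passes this test forever. An earlier grammar $G$ either has $D(G)\not\subseteq L$ and never passes, or has $\mathscr O(G)\subsetneq L$ and eventually fails forever. So the learner converges to a grammar for $L$. □

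## Conclusion

Theorem 2 reduces the question of how finitely many sources can interact to a condition on the sources alone. Synergy is available whenever no source is finite-valued or redundant. In general there are further laws, as the example after Corollary 3 shows, but they disappear once the sources share a coordination. Compositionality in this sense therefore does not exclude interference. Neither does restricting attention to regular languages (Corollary 8), or admitting all context-free grammars (Theorem 9). An assumption guaranteeing that more evidence never hurts will have to be stronger than each of these.

Two questions remain. The general criterion concerns arbitrary learners, and we have not determined its counterpart for computable ones. Also, the sources in Theorem 9 are designed for the desired pattern. It would be valuable to know the profile of a linguistically motivated grammar formalism under its own maps to sound and meaning.
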